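# Turnpike phenomenon for almost all depreciation rates in von Neumann–Gale models with a positive equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the von Neumann–Gale model with an arbitrary closed convex technology, in which each good has its own depreciation rate. Neither strict convexity nor smoothness is assumed. For almost every vector of rates at which the model has an equilibrium with positive quantities and prices, we show that efficient trajectories with a positive initial state lie within angular distance $C\exp(-\min\{t,T-t\}^{\beta})$ of the von Neumann ray, for every $\beta<2/3$. A homogeneous monotone perturbation of size $\delta$, which may be nonconvex and time dependent, adds at most $C\delta^{\sigma}$, for every $\sigma<1/2$. The exponent $2/3$ cannot be increased: for a certain technology with two goods the estimate fails for every $\beta>2/3$ and almost all rates.

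*2020 Mathematics Subject Classification.* 49J53, 49K40, 91B62, 93D30.

*Key words and phrases.* Lyapunov function, set-valued mapping, turnpike, von Neumann–Gale model, Zygmund class.

## 1. Introduction

Rubinov's dynamical systems generated by set-valued mappings [19] are modelled on the von Neumann–Gale model of economic growth [5, 9]. For such systems with a Lyapunov function, Zaslavski [24] proved that the turnpike phenomenon survives small perturbations. He assumes that every two-sided trajectory along which the Lyapunov function is constant stays in the turnpike set (property (1) of [24, Theorem 2.5]). His strong results also require this function to separate the points of that set (property (P1)), and his stability theorem imposes two further conditions on the perturbed systems. These hypotheses are motivated by the von Neumann–Gale model, but convexity alone does not guarantee them. We ask how often this model has the turnpike property, at what rate, and how stable the property is.

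The turnpike conjecture for the model goes back to Dorfman, Samuelson and Solow [3]. Radner [17] and Nikaido [16] proved it when every process off the von Neumann ray makes a loss at the equilibrium prices. Morishima [15], McKenzie [11] and Tsukui [22] treated generalized Leontief systems. For a general convex technology one obtains convergence only to the von Neumann facet, which may carry many rays and cyclic paths; see [12], and [10] for a weakened form of strict convexity. Generic results in the sense of Baire, such as those of [23], vary the data in an infinite-dimensional space. Exponential estimates have been obtained from quantitative dissipativity, second-order nondegeneracy or strong convexity [2, 20, 21].

In this paper the technology is fixed and arbitrary, and only the $n$ depreciation rates vary. We prove a strong turnpike theorem and its stability for almost all rates at which a positive equilibrium exists, and we determine the critical exponent of the convergence. We know of no earlier result of this kind for a general convex technology.

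The exponent $2/3$ arises as follows. At scale $2^{-k}$ the sensitivity of the equilibrium to the rates behaves like a martingale with bounded increments, so it is of order $\sqrt k$ at most, up to small corrections. A trajectory needs about this much time to cross that scale, and hence about $K^{3/2}$ periods to cross $K$ scales. Cyclic paths could cause a further delay. To control them we use the fact that changing all rates by the same amount preserves the equilibrium and changes only a time step. A rank argument shows that at each scale only $n-1$ separated time steps can be slow.

Several tools are borrowed. Value losses come from [12, 17], and the product of the deviations of quantities and prices is used as a Lyapunov function in [18]. Lemma 3.1 adapts arguments of Minty [14] and Mignot [13]. Dyadic martingales are a standard tool for Zygmund functions [1, 8]. A related connection between Zygmund functions and reduced quasiconformal mappings restricted to lines was found by Kovalev and Onninen [6, 7].

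## 2. Preliminaries and main results

Let $n\ge2$. Inequalities, products, quotients and elementary functions of vectors are taken coordinatewise, and $p\cdot x$ is the inner product. We write $\mathbf 1=(1,\dots,1)$, and $x\gg0$ if all coordinates of $x$ are positive. For nonzero $x,y$ and for $M\ge1$ set

$$\angle(x,y)=\big|\,x/|x|-y/|y|\,\big|,\qquad U_M=\{x\gg0:\ \max_i x_i\le M\min_i x_i\}.$$

A *technology* is a nonempty closed convex cone $Z\subset\mathbb R^n_+\times\mathbb R^n_+$ with the following properties.

(A1) If $(0,y)\in Z$, then $y=0$.

(A2) If $(x,y)\in Z$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in Z$.

In particular, $|y|\le C|x|$ on $Z$. For $d\in(0,1)^n$ define

$$a_d(x)=\{x'\in\mathbb R^n_+:\ x'\le y+dx\text{ for some }y\text{ with }(x,y)\in Z\}.$$

Thus $1-d_i$ is the depreciation rate of good $i$. A *positive equilibrium* is a triple $(\lambda,\bar x,\bar p)$ with $\bar x,\bar p\gg0$ such that

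$$\lambda\bar x\in a_d(\bar x),\qquad \bar p\cdot y\le\lambda\,\bar p\cdot x\quad\text{whenever }y\in a_d(x).$$

Denote by $\mathcal D$ the set of all $d\in(0,1)^n$ for which a positive equilibrium exists. For instance, let $Z_0$ be any technology, let $G$ be an irreducible nonnegative matrix of by-products, and let

$$Z=\{(x,y):\ 0\le y\le y_0+Gx\text{ for some }y_0\text{ with }(x,y_0)\in Z_0\}.\tag{2.1}$$

Then $\mathcal D=(0,1)^n$, as is checked in Section 3.

A sequence $\{x_t\}_{t=0}^T$ is a *trajectory* of set-valued mappings $b_0,\dots,b_{T-1}$ if $x_{t+1}\in b_t(x_t)$ for all $t<T$. It is *$\delta$-efficient* if no trajectory with the same initial state ends at a point $y\ge\theta x_T$ with $\theta>1+\delta$. This holds whenever $x_T$ maximizes, up to the factor $1+\delta$, a monotone positively homogeneous function $\psi$ with $\psi(x_T)>0$.

**Theorem 2.1.** *For each technology there is a set $\mathcal N$ of Lebesgue measure zero such that the following holds for each $d\in\mathcal D\setminus\mathcal N$. The vectors $\bar x,\bar p$ are unique up to positive factors. For each $\beta\in(0,2/3)$, $\sigma\in(0,1/2)$ and $M\ge1$ there is $C>0$ such that, for each $T\ge1$, each $\delta\in[0,1]$ and each $\delta$-efficient trajectory $\{x_t\}_{t=0}^T$ of $a_d$ with $x_0\in U_M$,*

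$$\angle(x_t,\bar x)\le C\big(\exp(-\min\{t,T-t\}^{\beta})+\delta^{\sigma}\big),\qquad t=0,\dots,T.\tag{2.2}$$

The supporting prices satisfy the same estimate (Proposition 6.2).

We call $b_0,\dots,b_{T-1}$ a *$\delta$-perturbation* of $a_d$ if, for all $t$, all $x'\ge x\ge0$ and all $\theta>0$,

$$b_t(x)\subset\mathbb R^n_+,\qquad b_t(\theta x)=\theta b_t(x),\qquad b_t(x)\subset b_t(x'),$$

and each point of either of the sets $b_t(x)$, $a_d(x)$ is within $\delta|x|$ of a point of the other. No convexity, equilibrium or Lyapunov function is required of the $b_t$.

**Theorem 2.2.** *Let $d\in\mathcal D\setminus\mathcal N$, $\beta\in(0,2/3)$, $\sigma\in(0,1/2)$ and $M\ge1$. Then there is $C>0$ such that (2.2) holds for each $T\ge1$, each $\delta\in(0,1]$, each $\delta$-perturbation of $a_d$ and each $\delta$-efficient trajectory of this perturbation with $x_0\in U_M$.*

Recall that the turnpike set $\Omega(a)$ of [24] is the closure of the set of all limit points of trajectories of $a$.

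**Corollary 2.3.** *Let $d\in\mathcal D\setminus\mathcal N$, $a=\lambda^{-1}a_d$ and $\phi(x)=\bar p\cdot x$. Then $\Omega(a)=\mathbb R_+\bar x$, and properties (1) and (P1) of [24] hold for $a$ and $\phi$.*

**Theorem 2.4.** *There is a technology with $n=2$ and $\mathcal D=(0,1)^2$ which has the following property. For almost every $d\in\mathcal D$ there is a trajectory $\{x_t\}_{t=0}^\infty$ of $a_d$ such that $x_0\gg0$, all its initial segments are $0$-efficient, and*

$$\limsup_{t\to\infty}\ \exp(t^{\beta})\,\angle(x_t,\bar x)=\infty\quad\text{for every }\beta>2/3.$$

In particular, exponential convergence may fail for almost all rates. The endpoint $\beta=2/3$ is not decided here.

The exceptional set in Theorem 2.1 is necessary. In (2.1) take $n=2$, $Z_0=\{y_1+y_2\le x_1+x_2\}$ and $G(x_1,x_2)=(x_2,x_1)$. If $d_1=d_2$, then every $x\in U_2$ generates a von Neumann ray, and (P1) fails. The condition $d\in\mathcal D$ cannot simply be omitted either. For $Z=\mathbb R^n_+\times\{0\}$, every trajectory which keeps all the surviving stock of one good is $0$-efficient.

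## 3. Auxiliary results on equilibria

Let $\Sigma$ be the unit simplex in $\mathbb R^n$. For $d\in\mathbb R^n$ let $\lambda(d)$ be the largest $\lambda$ such that $y+dx\ge\lambda x$ for some $(x,y)\in Z$ with $x\in\Sigma$. This function is monotone and satisfies $\lambda(d+s\mathbf 1)=\lambda(d)+s$, so it is Lipschitz. Set

$$r=r(d)=\lambda(d)\mathbf 1-d\ge0.$$

We call $(x,p)\in\Sigma\times\Sigma$ an *equilibrium at $d$* if

$$(x,rx)\in Z,\qquad p\cdot y'\le p\cdot(rx')\quad\text{for all }(x',y')\in Z.\tag{3.1}$$

A suitable $x$ exists by the definition of $\lambda(d)$. A suitable $p$ exists because the convex cone $\{y'-rx':(x',y')\in Z\}$ can be separated from the open positive orthant. The set of equilibria at $d$ is a product of two compact convex sets and has a closed graph as a function of $d$. For $d\in(0,1)^n$, its positive elements are the normalized positive equilibria of Section 2.

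In case (2.1), relation (3.1) gives $G^{T}p\le\lambda(d)p$, so $p\gg0$. Then $rx\le y_0+Gx$ must be an equality. Hence $Gx\le\lambda(d)x$ and $x\gg0$.

The equilibria do not change when a multiple of $\mathbf 1$ is added to $d$. We therefore take $d$ in $H=\mathbf 1^\perp$, and denote by $\Pi$ the orthogonal projection onto $H$. Let $\mathcal H$ be the set of $d\in H$ at which a positive equilibrium exists. For a positive equilibrium set

$$m=px/(p\cdot x),\qquad \zeta=\Pi\log(x/p).$$

Consider positive equilibria $(x,p)$ at $d$ and $(x',p')$ at $d'$. In this section $\Delta$ denotes a primed quantity minus the unprimed one. Let $\nu_\tau$ be the probability vector proportional to $\sqrt{mm'}\exp(\tau\Delta\zeta)$. Then $\nu_{1/2}$ is proportional to $px'$ and $\nu_{-1/2}$ to $p'x$. Applying (3.1) in both directions we obtain

$$\nu_{-1/2}\cdot\Delta d\le\Delta\lambda\le\nu_{1/2}\cdot\Delta d.\tag{3.2}$$

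The derivative of $\nu_\tau\cdot\Delta d$ in $\tau$ is the covariance of $\Delta d$ and $\Delta\zeta$ under $\nu_\tau$. Hence

$$Q(\Delta d,\Delta\zeta)\ge0,\qquad\text{where } Q=\int_{-1/2}^{1/2}\operatorname{Cov}_{\nu_\tau}d\tau.\tag{3.3}$$

If all coordinates of both equilibria are at least $1/j$, then $c_j|v|^2\le Q(v,v)\le|v|^2$ on $H$, with $c_j>0$.

**Lemma 3.1.** *For almost every $d\in\mathcal H$ the equilibrium at $d$ is unique, and there is an integer $i\ge1$ such that each equilibrium at each $d'\in H$ with $|\Delta d|\le1/i$ has all its coordinates at least $1/i$ and satisfies $|\Delta\zeta|\le i|\Delta d|$.*

*Proof.* Let $G_j$ be the compact set of triples $(d,x,p)$ in which $d\in H$, $|d|\le j$, and $(x,p)$ is an equilibrium at $d$ with coordinates at least $1/j$. By (3.3), any two elements of $G_j$ satisfy

$$|\Delta d|+|\Delta\zeta|\le C_j|\Delta d+\Delta\zeta|.$$

So $d$ and $\zeta$ are Lipschitz functions of $w=d+\zeta$, which ranges over a compact set $W_j$. Extend the first function to a Lipschitz mapping $F:H\to H$. By the density theorem, Rademacher's theorem and the area formula [4], almost every $d\in F(W_j)$ equals $F(w)$ for a density point $w$ of $W_j$ at which $F$ has an invertible derivative.

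Fix such $d$ and $w$, and a corresponding element of $G_j$. For each $f\in H$ with $|f|\le2\rho$ there is then an element of $G_j$ with

$$d''=d+f+o(\rho),\qquad |\zeta''-\zeta|\le C\rho,$$

uniformly in $f$ as $\rho\to0$.

Take an equilibrium at $d'$ with $|\Delta d|\le\rho$, $\Delta\zeta\ne0$ and coordinates at least $1/j'$, where $j'\ge j$. Choose $f=\Delta d+\rho\,\Delta\zeta/|\Delta\zeta|$. By (3.3),

$$0\le Q(d''-d',\zeta''-\zeta')\le-(c_{j'}-o(1))\rho|\Delta\zeta|+C\rho^2.$$

Thus $|\Delta\zeta|\le C_{j'}\rho$ for small $\rho$.

For $d'=d$ this shows that all positive equilibria at $d$ have the same $\zeta$. If $(x',p')$ is any equilibrium at $d$, then $((x+x')/2,p)$ and $(x,(p+p')/2)$ are positive equilibria. Hence $x'=x$ and $p'=p$. By the closed graph property, all equilibria at points near $d$ have coordinates at least $1/(2j)$. The estimate with $\rho=|\Delta d|$ completes the proof. ∎

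**Lemma 3.2.** *For almost every $d\in\mathcal H$ there are $C>0$ and symmetric operators $A_k$ on $H$ such that $\|A_k\|=o(k^{1/2+\epsilon})$ for every $\epsilon>0$ and*

$$|\Delta m-A_k\Delta d|\le C2^{-k}\tag{3.4}$$

*for all large $k$ and all equilibria at points $d'\in H$ with $|\Delta d|\le2^{-k}$.*

*Proof.* Let $E_i$ be the set of points at which the conclusion of Lemma 3.1 holds with the integer $i$. We have $\nu_0=(m+m')/2+O(|\Delta m|^2)$. So, for $d\in E_i$ and $|\Delta d|\le1/i$, relation (3.2) gives

$$\Delta\lambda=\tfrac12(m+m')\cdot\Delta d+O(|\Delta d|^2+|\Delta d||\Delta m|^2),\tag{3.5}$$

with a constant depending only on $i$.

By the density theorem for the closure of $E_i$, almost every $d\in E_i$ satisfies $\operatorname{dist}(d+v,E_i)=o(|v|)$. Fix such a point. Write $\mu_v$ for the value of $\Delta m$ at any equilibrium at $d+v$, and let $\epsilon_k$ be the supremum of $|\mu_v|$ over $|v|\le2^{-k}$. Then $\epsilon_k\to0$.

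Let $|v|,|w|\le2^{-k}$ and $d+w\in E_i$. Adding (3.5) around the triangle $d$, $d+w$, $d+v$ gives

$$\mu_v\cdot w-\mu_w\cdot v=O(4^{-k}+2^{-k}\epsilon_k^2).$$

Choose $w_l=2^{-k-1}(e_l+o(1))$ with $d+w_l\in E_i$, where $(e_l)$ is an orthonormal basis of $H$. Define $A_k$ by $A_k^Tw_l=\mu_{w_l}$. Then

$$|\mu_v-A_kv|\le C(2^{-k}+\epsilon_k^2)\qquad(|v|\le2^{-k}).$$

Consequently, for large $k$,

$$\epsilon_k\le C2^{-k}(1+\|A_k\|),\qquad \|A_{k+1}-A_k\|\le C(1+2^k\epsilon_k^2)\le C+C\epsilon_k(1+\|A_k\|).$$

Since $\epsilon_k\to0$, it follows that $\|A_k\|=O(2^{k/2})$, and so $\epsilon_k^2=O(2^{-k})$. This proves (3.4) and shows that $A_{k+1}-A_k$ is bounded. Taking $v=w_l$ shows that $A_k-A_k^T$ is bounded, so we may replace $A_k$ by its symmetric part.

It remains to estimate $\|A_k\|$. At each point of $H$ select the lexicographically smallest equilibrium. Let $\tilde m$ be its vector $m$ if it is positive, and $0$ otherwise. This is a bounded Borel function. For a dyadic cube $D\subset H$ with outer normal $\mathbf n$ set

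$$M_D=|D|^{-1}\int_{\partial D}\tilde m\,\mathbf n^T\,dS.$$

Let $D_k(d)$ be the dyadic cube of side $2^{-k}$ containing $d$. Integrals over common faces cancel, so $M_k=M_{D_k}$ is a martingale on each unit cube.

At every point $d$ considered above, (3.4) and the boundedness of $A_{k+1}-A_k$ give $M_D=A_k+O(1)$ when $D$ is $D_k(d)$ or one of its children. Let $s_k$ be the maximum of $\|M_D-M_k\|$ over these children. It depends only on $D_k$, and it is bounded in $k$ at our points. For each $j$ and each $\epsilon>0$ the martingale series

$$\sum_{k\ge1}k^{-1/2-\epsilon}(M_{k+1}-M_k)1_{\{s_k\le j\}}$$

is bounded in $L^2$, and hence converges almost everywhere. By Kronecker's lemma, $\|M_k\|=o(k^{1/2+\epsilon})$ at almost all of our points. Lemma 3.2 is proved. ∎

## 4. The loss functions

Let $(\bar x,\bar p)$ be a positive equilibrium at $d$, and let $m$ be as in Section 3. We change units, replacing quantities $x$ by $x/\bar x$ and prices $p$ by $(\bar p\cdot\bar x)p/\bar p$. Both equilibrium vectors become $\mathbf 1$, and the value of $x$ at prices $p$ becomes $\langle p,x\rangle=\sum_i m_ip_ix_i$. In these units $|\cdot|$ denotes the norm of this inner product. Set $V=\{\xi:\langle\mathbf 1,\xi\rangle=0\}$ and

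$$\mathcal K=\{(x,v):\ v\le y-rx\text{ for some }y\text{ with }(x,y)\in Z\},$$

$$\mathcal K'=\{(p,w):\ \langle p,v\rangle\le\langle w,x\rangle\text{ for all }(x,v)\in\mathcal K\}.$$

Both convex cones contain $(\mathbf 1,0)$. For $\xi,\eta\in V$ define

$$L(\xi,\eta)=\inf\{\ell:(\mathbf 1+\xi,\eta-\ell\mathbf 1)\in\mathcal K\},\qquad L'(\xi,\eta)=\inf\{\ell:(\mathbf 1+\xi,\eta+\ell\mathbf 1)\in\mathcal K'\}.$$

These functions are convex, take values in $[0,\infty]$ and vanish at the origin. They depend on $d$ only through $\Pi d$. By the definition of $\mathcal K'$, for $z=(\xi,\eta)$ and $z'=(\xi',\eta')$,

$$\omega(z,z'):=\langle\xi',\eta\rangle-\langle\xi,\eta'\rangle\le L(z)+L'(z').\tag{4.1}$$

An equilibrium at another point $d'$ can be normalized as $x'=\mathbf 1+\xi$, $p'=\mathbf 1+\xi'$ with $\xi,\xi'\in V$. Put $\hat r=r(d')-r(d)$, and let $\eta,\eta'$ be the projections of $\hat rx'$ and $\hat rp'$ onto $V$. Since $(x',\hat rx')\in\mathcal K$ and $(p',\hat rp')\in\mathcal K'$, we have

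$$L(\xi,\eta)+L'(\xi',\eta')\le\langle\hat r,\xi'-\xi\rangle.\tag{4.2}$$

**Lemma 4.1.** *Assume that the conclusions of Lemmas 3.1 and 3.2 hold at $d\in\mathcal H$. Then there are $C$, $k_0$ and symmetric operators $B_k$ on $V$, with $\|B_k\|=o(k^{1/2+\epsilon})$ for every $\epsilon>0$, such that the following assertions hold for $k\ge k_0$ and $\rho=2^{-k}$.*

(a) *For each $f\in V$ with $|f|=\rho$ there is $(\xi,\eta)$ such that*

$$L(\xi,\eta)\le C\rho^2,\qquad|\eta-f|\le\rho/(2n),\qquad|\xi-B_k\eta|\le C\rho.$$

(b) *If $L(\xi,\eta)\le\rho^2$, then $|\xi-B_k\eta|\le C(\rho+|\eta|)$.*

*Both assertions also hold with $L'$ in place of $L$.*

*Proof.* Take an equilibrium at $d'=d-\Pi f$. Then $\hat r=f+s\mathbf 1$ for some $s=O(\rho)$. By Lemma 3.2,

$$m'-m=-A\Pi f+O(\rho)=O(k\rho),$$

where $A=A_{k-k_1}$ and $k_1$ is a constant accounting for the change of norm. Define $B_kf=-(A\Pi f)/(2m)$. This is a symmetric operator on $V$, because $\langle B_kf,g\rangle=-\frac12(A\Pi f)\cdot\Pi g$.

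Modulo multiples of $\mathbf 1$ we have $\log(x'p')=\log(m'/m)$ and, by Lemma 3.1, $\log(x'/p')=O(\rho)$. Since $k^2\rho^2=O(\rho)$, it follows that

$$\xi=B_kf+O(\rho),\qquad\xi'=B_kf+O(\rho).$$

Hence $\eta$ and $\eta'$ equal $f+O(k\rho^2)$, and the right-hand side of (4.2) is $O(\rho^2)$. This proves (a) for both functions.

Let $L(\xi,\eta)\le\rho^2$, and let $(\xi',\eta')$ be given by (a) for $L'$. By (4.1) and the symmetry of $B_k$,

$$\langle\eta',B_k\eta-\xi\rangle\le C\rho(\rho+|\eta|).$$

Choosing $f$ in the direction of $B_k\eta-\xi$ gives (b). The proof for $L'$ is the same. ∎

## 5. Auxiliary results on sequences with a small loss

In this section we use only (4.1), Lemma 4.1 and the convexity of $L,L'$. These are symmetric in $L$ and $L'$, up to the sign of $\omega$. From now on $\Delta u_t=u_{t+1}-u_t$.

Fix $h_0\in(0,1)$ and $\kappa\in(0,1/10)$, and let $I=[h_0,1/h_0]$. Fix an integer $J>(6n+4)/\kappa$ and set $R=2J+6$. For a sufficiently large integer $K$ put

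$$l=\lceil K^\kappa\rceil,\qquad b=K^{1/2+\kappa},\qquad P=K^{3n+2}.$$

Let $k_0\le k\le2K$ and $\gamma\in[K^{-2},1]$, and set

$$\rho=2^{-k},\qquad B=B_k,\qquad N=\lceil l^4(b+1/\gamma)\rceil.$$

Then $\|B\|\le b$, $N\le K^3$ and $P^2\le l^J$. The constants below do not depend on $K$, $k$, $\gamma$ or $h\in I$.

A sequence $\{u_t\}_{t=-RN}^{RN}\subset V$ is called *$h$-admissible* if

$$|u_t|\le P\rho\ \text{ for all }t,\qquad\sum_{t=-RN}^{RN-1}L(z_t)\le\rho^2,\quad\text{where }z_t=(u_t,\Delta u_t/h).$$

It is *dually $h$-admissible* if the same holds with $L'$. Lemmas 5.1 and 5.2 apply to both kinds of sequences.

We use the following elementary fact. Let $|\alpha f_t-\alpha'f_{t+1}|\le E$ for $t_0-D\le t<t_0+D$, where $\alpha,\alpha'$ are complex numbers with different moduli. Let $q<1$ be the ratio of the smaller modulus to the larger. Iterating forward or backward gives

$$|f_{t_0}|\le\frac{E}{\big||\alpha|-|\alpha'|\big|}+q^D\max_{|t-t_0|\le D}|f_t|.\tag{5.1}$$

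Let $X$ be the shift, $Xu_t=u_{t+1}$. Set $\pi(X)=(1+X+\dots+X^{l-1})/l$ and $\chi=\pi^J$. Let $\theta_t$ be the coefficient of $X^t$ in

$$(10N)^{-1}\sum_{s=-5N}^{5N-1}X^s\chi(X).$$

The numbers $\theta_t$ are nonnegative, sum to $1$, do not exceed $1/(10N)$, and equal $1/(10N)$ for $|t|\le4N$.

**Lemma 5.1.** *If $u$ is $h$-admissible, then $|\chi(X)u_t|\le C\rho$ for $|t|\le6N$. The mean $(\bar\xi,\bar\eta)=\sum_t\theta_tz_t$ satisfies $|\bar\xi|\le C\rho$ and $|\bar\eta|\le C\rho/N$.*

*Proof.* Let $M_i=\max\{|\pi^iu_t|:|t|\le(R-2i)N\}$. Let $1\le i\le J$ and $v=\pi^iu$. For $|t|\le(R-2i+1)N$ we have $|\Delta v_t|\le2M_{i-1}/l$ and, by convexity, $L(v_t,\Delta v_t/h)\le\rho^2$. Lemma 4.1(b) gives

$$|v_t-B\Delta v_t/h|\le E:=C(\rho+M_{i-1}/l).$$

Let $f_t$ be the component of $v_t$ along a unit eigenvector of $B$, and let $s$ be its real eigenvalue. If $|s|\le h$, then $|f_t|\le CE$. Otherwise we apply (5.1) with $\alpha=h+s$, $\alpha'=s$ and $D=N$. Here $\big||\alpha|-|\alpha'|\big|=h$ and $q\le1-c/b$, so

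$$|f_t|\le E+e^{-cl^4}P\rho\qquad(|t|\le(R-2i)N).$$

Thus $M_i\le C\rho+CM_{i-1}/l$, and $M_J\le C\rho+Cl^{-J}P\rho\le C\rho$.

Finally, $\bar\xi$ is an average of values of $\chi u$, and $\bar\eta=(\chi u_{5N}-\chi u_{-5N})/(10Nh)$. ∎

**Lemma 5.2.** *There are $n-1$ real numbers, depending only on $k$, such that if $h\in I$ is at distance at least $\gamma$ from each of them, then every $h$-admissible sequence satisfies $|u_0|\le K^{3n}\rho$.*

*Proof.* Let $z_i'=(\xi_i',\eta_i')$ be given by Lemma 4.1(a) for $L'$ and $f=\rho e_i$, where $(e_i)$ is an orthonormal basis of $V$. Define $\tilde B$ by $\tilde B^T\eta_i'=\xi_i'$. Then $\|\tilde B-B\|\le C$. So the eigenvalues $s_i$ of $\tilde B$ satisfy $|s_i|\le Cb$ and $|\operatorname{Im}s_i|\le C$. The required numbers are $-2\operatorname{Re}s_i$.

By (4.1),

$$\omega(z_t,z_i')=\langle\eta_i',\tilde B\Delta u_t/h-u_t\rangle\le C\rho^2.$$

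By Lemma 5.1, the $\theta$-mean of the left-hand side is $O(\rho^2)$. Hence the $\theta$-mean of its absolute value is $O(\rho^2)$, and

$$|u_t-\tilde B\Delta u_t/h|\le CN\rho\qquad(|t|\le4N).$$

Applying the adjugate of the matrix polynomial $h+\tilde B-\tilde BX$ we obtain

$$\Big|\prod_i(h+s_i-s_iX)\,u_t\Big|\le Cb^{n-2}N\rho\qquad(|t|\le3N).$$

We have $|h+s_i|^2-|s_i|^2=h(h+2\operatorname{Re}s_i)$. Considering separately $|\operatorname{Re}s_i|\ge1/h_0$ and $|\operatorname{Re}s_i|<1/h_0$, we see that each factor satisfies

$$\big||h+s_i|-|s_i|\big|\ge c\gamma,\qquad q\le1-c\min\{\gamma,1/b\}.$$

Remove the factors one at a time by (5.1), with $D=\lfloor N/n\rfloor$. The intermediate sequences are bounded by $Cb^nP\rho$, while $q^D\le e^{-cl^4}$. Therefore

$$|u_0|\le C\gamma^{1-n}b^{n-2}N\rho\le CK^{3n-1}\rho.$$

Lemma 5.2 is proved. ∎

The next lemma compares sequences with different time steps. Its constant does not depend on the a priori bound $P$.

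**Lemma 5.3.** *Let $h,h'\in I$ and $|h-h'|\ge\gamma$. If $u$ is $h$-admissible and $u'$ is dually $h'$-admissible, then*

$$\sum_{|s|,|t|\le N}|\langle u_s,u_t'\rangle|\le CN^2\rho^2.$$

*Proof.* By symmetry we may assume that $q:=h/h'<1$. Then $q(1-q)\ge c\gamma$. Set

$$\Gamma(s,t)=\langle u_s,u_t'\rangle,\qquad F(s,t)=\omega(z_s,z_t'),\qquad z_t'=(u_t',\Delta u_t'/h').$$

Let $X$ and $Y$ be the shifts in $s$ and in $t$, and let $G=1-q+qY$. Then

$$(X-G)\Gamma=hF.\tag{5.2}$$

By (4.1), $\sum\theta_s\theta_t\max\{F(s,t),0\}\le\rho^2/N$. By bilinearity and Lemma 5.1, $|\sum\theta_s\theta_tF(s,t)|\le C\rho^2/N$. Hence

$$\sum_{|s|,|t|\le4N}|F(s,t)|\le CN\rho^2.\tag{5.3}$$

Denote by $\|f\|_1$ the sum of the moduli of the coefficients of a polynomial $f$. If $f$ is a polynomial in one variable, then

$$f(X)-f(G)=(X-G)\tilde f(X,Y),\qquad\|\tilde f\|_1\le\|f\|_1\deg f.\tag{5.4}$$

Put $\psi=1-(1-\chi)^J$. This polynomial has degree at most $J^2l$, and it is the product of $\chi$ and a polynomial of norm at most $2^J$. We write

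$$\begin{aligned}\Gamma={}&X^{-N}(X^N-G^N)\Gamma+X^{-N}G^N\big(\psi(G)-\psi(X)\big)\Gamma\\&+X^{-N}G^N\psi(X)\psi(Y)\Gamma\\&+X^{-N}G^N\big(1-\psi(G)+\psi(X)(1-\psi(Y))\big)\Gamma.\end{aligned}$$

For $|s|,|t|\le N$ all the shifted arguments lie in $[-4N,4N]^2$. By (5.2)–(5.4), the moduli of the two terms in the first line have sum at most $CN^2\rho^2$ over $|s|,|t|\le N$. By Lemma 5.1, the second line is $O(\rho^2)$ at every point.

Each of $1-\psi(G)$ and $1-\psi(Y)$ is the product of $(1-Y)^J$ and a polynomial of norm at most $(Jl)^J$. The coefficients of $G^i$ form a binomial distribution. It is unimodal, and its maximum is at most $C(q(1-q)i)^{-1/2}$. Hence

$$\|(1-Y)^JG^N\|_1\le\|(1-Y)G^{\lfloor N/J\rfloor}\|_1^J\le C(\gamma N)^{-J/2}\le Cl^{-2J}.$$

So the third line is bounded at every point by $Cl^{-J}P^2\rho^2\le C\rho^2$. Lemma 5.3 is proved. ∎

**Lemma 5.4.** *There are a constant $C_1$ and a union $\mathcal E_k(K,\gamma)$ of at most $3n$ intervals of length $2\gamma$ with the following property. If $h\in I\setminus\mathcal E_k(K,\gamma)$, $u$ is $h$-admissible and $u'$ is dually $h$-admissible, then*

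(a) $|u_0|,|u_0'|\le K^{3n}\rho$;

(b) $\min_{|t|\le N}|\langle u_t,u'_{-t}\rangle|\le C_1\rho^2$.

*Proof.* Assertion (a) follows from Lemma 5.2 and its dual. Let $C_1=n^2C$, with the constant $C$ of Lemma 5.3. Call $h\in I$ *slow* if (b) fails for some pair $u,u'$.

Assume that $h_1,\dots,h_n$ are slow and pairwise at distance at least $\gamma$, with corresponding pairs $u^i,u'^{\,i}$. Choose $t_1,\dots,t_n$ independently and uniformly in $\{-N,\dots,N\}$. By Lemma 5.3, the expectation of

$$\sum_{i\ne j}|\langle u^i_{t_i},u'^{\,j}_{-t_j}\rangle|$$

is at most $C_1\rho^2$. For some choice of the $t_i$, the $n\times n$ matrix $(\langle u^i_{t_i},u'^{\,j}_{-t_j}\rangle)$ is therefore strictly diagonally dominant, and hence invertible. This is impossible, since $\dim V=n-1$. Thus the slow numbers are covered by $n-1$ intervals of length $2\gamma$. ∎

For sequences $\{u_t\}_{t=0}^T,\{u_t^*\}_{t=0}^T\subset V$ set

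$$\mathcal L_t=L(u_t,\Delta u_t/h)+L'(u^*_{t+1},-\Delta u_t^*/h).$$

**Proposition 5.5.** *For almost every $h>0$ the following holds. For each $\Lambda\ge1$, $\beta\in(0,2/3)$ and $\sigma\in(0,1/2)$ there is $C>0$ such that, whenever $T\ge1$, $\delta\in[0,1]$, the sequences $u,u^*$ and real numbers $w_t$ satisfy*

$$|u_t|,|u_t^*|\le\Lambda,\qquad\sum_t\mathcal L_t\le4^{-k_0},\qquad\mathcal L_t\le w_{t+1}-w_t,\qquad|w_t|\le\Lambda(|\langle u_t,u_t^*\rangle|+\delta),$$

*we have*

$$|u_t|+|u_t^*|\le C\big(\exp(-\min\{t,T-t\}^\beta)+\delta^\sigma\big),\qquad t=0,\dots,T.$$

*Proof.* Let $K$ run through the powers of $2$, and set $\gamma_1=K^{-1/2}$ and $\gamma_2=K^{-1-\kappa}$. Consider the set of $h\in I$ which belong to $\mathcal E_k(K,\gamma_2)$ for some $k\le2K$, or to $\mathcal E_k(K,\gamma_1)$ for more than $K^{1/2+\kappa}$ values of $k\le2K$. By Markov's inequality its measure is $O(K^{-\kappa})$. By the Borel–Cantelli lemma, almost every $h\in I$ lies outside this set for all large $K$. Fix such $h$ and $K$.

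At level $k$ use $\gamma=\gamma_1$ if $h\notin\mathcal E_k(K,\gamma_1)$, and $\gamma=\gamma_2$ otherwise. Let $N_k$ be the corresponding value of $N$. Then Lemma 5.4 applies at every level, and

$$\sum_{k=k_0}^{2K}N_k\le CK\cdot K^{1/2+5\kappa}+CK^{1/2+\kappa}K^{1+5\kappa}\le CK^{3/2+6\kappa}.\tag{5.5}$$

Fix $j$ with $\Lambda C_14^{-j}\le1/16$, and define

$$T_{k_0}=0,\qquad T_{k+1}=T_k+RN_k+4^j\cdot2RN_{k+j}.$$

We claim that, for $k_0\le k\le K$ with $16\Lambda\delta\le4^{-k}$ and $2T_k\le T$,

$$\sum_{T_k\le t<T-T_k}\mathcal L_t\le4^{-k},\qquad|u_t|,|u_t^*|\le K^{3n+1}2^{-k}\quad(T_k\le t\le T-T_k).\tag{5.6}$$

This is true for $k=k_0$ when $K$ is large. Assume (5.6) for $k$, and let $2T_{k+1}\le T$. On the window of radius $RN_k$ around any $t\in[T_{k+1},T-T_{k+1}]$, the sequence $u$ is admissible, and $u^*$ read backward is dually admissible. Lemma 5.4(a) gives the second inequality for $k+1$.

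The interval $[T_k,T_{k+1}]$ contains $4^j$ consecutive windows of $2RN_{k+j}$ steps. On one of them the sum of the $\mathcal L_t$ is at most $4^{-k-j}$. For large $K$, Lemma 5.4(b) applies to this window at level $k+j$. It gives a time $t'\le T_{k+1}$ with

$$|w_{t'}|\le\Lambda(C_14^{-k-j}+\delta)\le4^{-k}/8.$$

In the same way we find $t''\ge T-T_{k+1}$ with $|w_{t''}|\le4^{-k}/8$. Hence

$$\sum_{t'\le t<t''}\mathcal L_t\le w_{t''}-w_{t'}\le4^{-k-1},$$

and the claim is proved.

For a given large $k$, let $K$ be the power of $2$ in $[k,2k)$. By (5.5) and (5.6),

$$|u_t|+|u_t^*|\le2(2k)^{3n+1}2^{-k}\quad\text{if}\quad\min\{t,T-t\}\ge C'k^{3/2+6\kappa}\ \text{ and }\ 16\Lambda\delta\le4^{-k}.$$

Taking the largest such $k$ gives the required estimate for $\beta<1/(3/2+6\kappa)$. If no large $k$ is allowed, the estimate is trivial. It remains to let $\kappa$ and $h_0$ tend to zero along sequences. ∎

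## 6. Proofs of Theorem 2.1 and Corollary 2.3

A sequence $\{p_t\}_{t=0}^T\subset\mathbb R^n_+$ is a *dual trajectory* if $p_{t+1}\cdot y\le p_t\cdot x$ whenever $t<T$ and $y\in a_d(x)$. The next lemma is a standard consequence of duality; compare [9].

**Lemma 6.1.** *If $\{x_t\}_{t=0}^T$ is a $\delta$-efficient trajectory of $a_d$ and $x_0\gg0$, then there is a dual trajectory with $p_T\cdot x_T=1$ and $p_0\cdot x_0\le1+\delta$.*

*Proof.* Maximize $\theta\in\mathbb R$ over pairs $(v_t,y_{t+1})$ in the graph of $a_d$, subject to

$$v_0\le x_0,\qquad v_t\le y_t\ \ (0<t<T),\qquad\theta x_T\le y_T.$$

The value of this convex problem is at most $1+\delta$. Slater's condition holds because $x_0\gg0$ and $dv\in a_d(v)$. So there are multipliers $p_t\ge0$ such that

$$p_0\cdot x_0+\sum_{t<T}(p_{t+1}\cdot y_{t+1}-p_t\cdot v_t)+\theta(1-p_T\cdot x_T)\le1+\delta$$

for all $\theta$ and all pairs in the graph. Since the graph is a cone, the assertion follows. ∎

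**Proposition 6.2.** *For almost every $d\in\mathcal D$ the equilibrium is unique, and for each $\beta\in(0,2/3)$, $\sigma\in(0,1/2)$ and $M\ge1$ there is $C>0$ with the following property. If $T\ge1$, $\delta\in[0,1]$, and a trajectory and a dual trajectory satisfy*

$$0<p_0\cdot x_0\le(1+\delta)\,p_T\cdot x_T,\qquad|p_0||x_0|\le M\,p_0\cdot x_0,\tag{6.1}$$

*then $\angle(x_t,\bar x)+\angle(p_t,\bar p)$ is bounded by the right-hand side of (2.2).*

*Proof.* Write $d=d_0+s\mathbf 1$ with $d_0\in\mathcal H$. Assume that Lemma 4.1 applies at $d_0$ and that

$$h:=1/\lambda(d)=1/(\lambda(d_0)+s)$$

satisfies the conclusion of Proposition 5.5. For almost every $d_0$, this is so for almost every $s$ with $d\in\mathcal D$.

Use the units of Section 4, and replace $x_t$ by $\lambda^{-t}x_t$ and $p_t$ by $\lambda^tp_t$. Then

$$(x_t,\Delta x_t/h)\in\mathcal K,\qquad(p_{t+1},-\Delta p_t/h)\in\mathcal K'.$$

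The sequences $\alpha_t=\langle\mathbf 1,x_t\rangle$, $\alpha_t^*=\langle p_t,\mathbf 1\rangle$ and $\langle p_t,x_t\rangle$ are nonincreasing. By (6.1),

$$\alpha_0\alpha_0^*\le C\langle p_T,x_T\rangle\le C'\alpha_T\alpha_T^*.$$

Hence

$$\alpha_t\ge c\,\alpha_0,\qquad\alpha_t^*\ge c\,\alpha_0^*\qquad(0\le t\le T).\tag{6.2}$$

Set $u_t=x_t-\alpha_t\mathbf 1$ and $u_t^*=p_t-\alpha_t^*\mathbf 1$. If $\alpha_0,\alpha_0^*\le1$, we may add $(1-\alpha_t)(\mathbf 1,0)$ to the above element of $\mathcal K$, and $(1-\alpha_{t+1}^*)(\mathbf 1,0)$ to that of $\mathcal K'$. This gives

$$h\mathcal L_t\le(\alpha_t-\alpha_{t+1})+(\alpha_t^*-\alpha_{t+1}^*),\qquad\langle u_t,u_t^*\rangle=\langle p_t,x_t\rangle-\alpha_t\alpha_t^*.\tag{6.3}$$

Scale the two sequences so that $\alpha_0=\alpha_0^*=\min\{1,4^{-k_0}h/2\}$. By (6.1)–(6.3), the hypotheses of Proposition 5.5 hold with

$$w_t=C(\langle p_T,x_T\rangle-\alpha_t\alpha_t^*),$$

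where $C$ and $\Lambda$ depend only on $Z$, $d$ and $M$. The desired estimate follows from that proposition and (6.2).

Finally, for fixed $\beta,\sigma,M,C$, the set of $d$ at which some positive equilibrium and some pair of sequences violate the estimate is a countable union of projections of $\sigma$-compact sets. Only countably many values of $\beta,\sigma,M,C$ need be considered. So the set of $d$ at which the estimate fails is measurable, and it is null by Fubini's theorem. ∎

Let $\mathcal N$ be the exceptional set of Proposition 6.2.

*Proof of Theorem 2.1.* If $x_0\in U_M$, then $|p||x_0|\le\sqrt n\,M\,p\cdot x_0$ for all $p\ge0$. So the prices of Lemma 6.1 satisfy (6.1) with $\sqrt n\,M$ in place of $M$, and Proposition 6.2 applies. ∎

*Proof of Corollary 2.3.* Consider a two-sided trajectory of $a$ on which $\phi$ is constant. If the constant is zero, so is the trajectory. Otherwise each of its segments, together with the constant prices $\bar p$ and after rescaling by powers of $\lambda$, satisfies (6.1) with $\delta=0$ and a fixed $M$. Letting both ends tend to infinity shows that the trajectory lies in $\mathbb R_+\bar x$.

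By the diagonal process, every limit point of a trajectory of $a$ lies on such a two-sided trajectory. Conversely, $x\in a(x)$ for $x\in\mathbb R_+\bar x$. Hence $\Omega(a)=\mathbb R_+\bar x$, property (1) holds, and $\phi$ is injective on $\Omega(a)$. ∎

## 7. Proof of Theorem 2.2

We may assume that $\delta$ is small, that $\beta>1/2$, and that $\bar x$ is an interior point of $U_M$. Set $N=\lceil\log^2(1/\delta)\rceil$, so that $\exp(-N^\beta)\le\delta$. Every segment of a $\delta$-efficient trajectory is $\delta$-efficient, because the $b_t$ are homogeneous and monotone.

We first prove (2.2) when $T\le3N$. Use the units of Section 4, divide all the mappings by $\lambda$, and write $a=\lambda^{-1}a_d$. Normalize $\langle\mathbf 1,x_0\rangle=1$, so that $x_0\ge c\mathbf 1$. Along perturbed trajectories starting at $x_0$ we have

$$\langle\mathbf 1,x_t\rangle\le(1+C\delta)^{3N}\le2.$$

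So, at the points of these trajectories, the perturbation changes each coordinate by at most $\epsilon=C\delta$. Note also that $a(x)+s\mathbf 1\subset a(x+s\mathbf 1)$ for $s\ge0$.

It follows that

$$\tilde x_t=x_t+(T-t)\epsilon\mathbf 1$$

is a trajectory of $a$. Conversely, let $\{y_t\}$ be a trajectory of $a$ with $y_0+T\epsilon\mathbf 1\le x_0$. By induction there is a perturbed trajectory $\{v_t\}$ with $v_0=x_0$ and $v_t\ge y_t+(T-t)\epsilon\mathbf 1$. Indeed, this inequality gives $y_{t+1}+(T-t)\epsilon\mathbf 1\in a(v_t)$, and we take for $v_{t+1}$ a nearby point of the perturbed set.

For a suitable constant $C$ we have $(1-CN\delta)\tilde x_0+T\epsilon\mathbf 1\le x_0$. So, if a trajectory of $a$ starting at $\tilde x_0$ ends at a point which dominates $\theta\tilde x_T=\theta x_T$, then

$$(1-CN\delta)\theta\le1+\delta.$$

Thus $\{\tilde x_t\}$ is $C'N\delta$-efficient for $a$, and $\tilde x_0\in U_M$. Apply Theorem 2.1 to it with an exponent $\sigma'\in(\sigma,1/2)$. By (6.2), $\angle(x_t,\tilde x_t)\le CN\delta$. Since $(N\delta)^{\sigma'}\le C\delta^\sigma$, we obtain (2.2) for $T\le3N$.

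Now let $T$ be arbitrary. Consider a segment of length at most $3N$ which starts in $U_M$. By the case just proved, it is within angular distance $C\delta^\sigma$ of $\bar x$ at all times at least $N$ away from its ends. At these times it therefore lies in $U_M$. By induction, $x_{iN}\in U_M$ whenever $(i+1)N\le T$.

For $(i+1)N\le t\le(i+2)N$, apply the short case to the segment $[iN,\min\{T,(i+3)N\}]$. For $t\le N$, apply it to $[0,\min\{T,3N\}]$. This gives (2.2) for all $t$. Theorem 2.2 is proved. ∎

## 8. Proof of Theorem 2.4

**The technology.** Set

$$g(\tau)=\sum_{j\ge0}2^{-j}\sin(2^j\tau),\qquad S_k(\tau)=\sum_{j=0}^k\cos(2^j\tau),\qquad f(\tau)=\int_0^\tau e^{2g}.$$

Splitting the series at $j=k$ gives

$$g(\tau+s)-g(\tau)=sS_k(\tau)+O(2^{-k})\qquad(|s|\le2^{-k}).\tag{8.1}$$

For $2^{-k-1}<|s|\le2^{-k}$ and $0\le\theta\le1$ it follows that

$$2g(\tau+\theta s)-g(\tau)-g(\tau+s)=(2\theta-1)sS_k(\tau)+O(|s|).$$

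Exponentiate, integrate in $\theta$, and use $s^2k^2=O(|s|)$. We find a constant $A_0$ such that, for $|s|\le2$,

$$f(\tau+s)-f(\tau)=s\,e^{g(\tau)+g(\tau+s)+\vartheta},\qquad|\vartheta|\le A_0|s|.$$

Let $A=A_0+1$, and let $\lambda_0$ be a large number. For $\tau\in[-1,1]$ put

$$x(\tau)=(1,e^{g(\tau)-A\tau}),\qquad p(\tau)=(1,e^{g(\tau)+A\tau}),\qquad r(\tau)=(\lambda_0-f(\tau),\lambda_0+\tau).$$

If $\tau'=\tau+s\in[-1,1]$, then

$$p(\tau)\cdot\big((r(\tau)-r(\tau'))x(\tau')\big)=s\,e^{g(\tau)+g(\tau')}(e^{\vartheta}-e^{-As})\ge cs^2.\tag{8.2}$$

Fix a small $\varsigma_0>0$ and a large $A_1$, both independent of $\lambda_0$. Consider the processes

$$x=x(\tau')+(0,\varsigma),\qquad y=r(\tau')x-A_1\varsigma^2\mathbf 1\qquad(|\tau'|\le1,\ |\varsigma|\le\varsigma_0).\tag{8.3}$$

They are positive when $\lambda_0$ is large. Let $Z$ be the smallest convex cone containing them and satisfying (A2). It is closed and satisfies (A1), because the processes form a compact set on which $x_1=1$.

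For a process (8.3), the vector $v=y-r(\tau)x$ satisfies $|v|\le C(|s|+\varsigma^2)$. By (8.2),

$$-p(\tau)\cdot v\ge cs^2-C|s||\varsigma|+A_1\varsigma^2\ge c'(s^2+\varsigma^2)\ge c''|v|^2.\tag{8.4}$$

For $d\in(0,1)^2$ let $\tau\in(-1,1)$ solve $\tau+f(\tau)=d_1-d_2$. Then $r(\tau)+d=\lambda\mathbf 1$ for some $\lambda\ge\lambda_0-1$. By (8.4), $(\lambda,x(\tau),p(\tau))$ is a positive equilibrium. So $\mathcal D=(0,1)^2$, and $h=1/\lambda$ is as small as we please.

In the units of Section 4 we claim that

$$|\eta|^2\le CL(\xi,\eta)\ \text{ if }L(\xi,\eta)\le1,\qquad|\eta|^2\le CL'(\xi,\eta)\ \text{ if }L'(\xi,\eta)\le1,\tag{8.5}$$

where $C$ does not depend on $d$ or $\lambda_0$.

Let $(\mathbf 1+\xi,\eta-\ell\mathbf 1)\in\mathcal K$. Then $\eta-\ell\mathbf 1$ is a combination of vectors $v$ as in (8.4), with nonnegative coefficients of bounded sum, minus a nonnegative vector. By (8.4) and the Cauchy–Schwarz inequality, $|\eta|\le C(\sqrt\ell+\ell)$.

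Let $(\mathbf 1+\xi,\eta+\ell\mathbf 1)\in\mathcal K'$. Then $\mathbf 1+\xi\ge0$. Testing against the processes (8.3) with $\tau'=\tau$ gives $|\varsigma||\eta|\le C(\varsigma^2+\ell)$ for all $|\varsigma|\le\varsigma_0$. Optimizing in $\varsigma$ completes the proof of (8.5).

**The trajectory.** Let $d\notin\mathcal N$. We use the normalization and notation of the proof of Proposition 6.2, with $\alpha_0=\alpha_0^*=1$. Choose $x_0\gg0$ with $u_0\ne0$ sufficiently small. For each $T$ take a trajectory which maximizes $\bar p\cdot x_T$, together with the prices of Lemma 6.1.

The diagonal process gives an infinite trajectory and an infinite dual trajectory along which $\langle p_t,x_t\rangle$ is a constant, not less than $1-C|u_0|$. These prices show that all initial segments are $0$-efficient. By Proposition 6.2, $u_t\to0$ and $u_t^*\to0$. Hence $\alpha_t,\alpha_t^*\ge1/2$ for all $t$.

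Put $\eta_t=\Delta u_t/h$ and $\eta_t'=-\Delta u_t^*/h$. By (6.3),

$$\mathcal L_t\le\frac2h\,\Delta\langle u_t,u_t^*\rangle=2\big(\langle u_{t+1}^*,\eta_t\rangle-\langle u_t,\eta_t'\rangle\big),\qquad\sum_{s\ge t}\mathcal L_s\le\frac2h|u_t||u_t^*|.\tag{8.6}$$

Since $u_0$ is small, $\mathcal L_t\le1$ for all $t$. Let $\rho_t=|u_t|+|u_t^*|$. By (8.5) and (8.6),

$$\mathcal L_t\le C\rho_t\sqrt{\mathcal L_t}+Ch\mathcal L_t.$$

If $\lambda_0$ was chosen large enough, it follows that

$$\mathcal L_t\le C\rho_t^2,\qquad|\eta_t|+|\eta_t'|\le C\rho_t,\qquad|\rho_{t+1}-\rho_t|\le\rho_t/4.\tag{8.7}$$

In particular, $\rho_t>0$ for all $t$.

Let $k$ be large. By (8.1) and (4.2), the equilibria corresponding to $\tau\pm2^{-k}$ give points $(\xi_\pm,\eta_\pm)$ with

$$L(\xi_\pm,\eta_\pm)\le C4^{-k},\qquad|\eta_\pm|\le C2^{-k},\qquad\xi_\pm=\pm2^{-k}S_k(\tau)\mathbf e+O(2^{-k}).$$

Here $\mathbf e\ne0$ is the projection of $(0,1)$ onto the line $V$. They also give points with the same properties for $L'$.

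Suppose that $2^{-k-1}<\rho_t\le2^{-k}$. Apply (4.1) to these points and to $(u_{t+1}^*,\eta_t')$ and $(u_t,\eta_t)$, respectively. In view of (8.7), we obtain

$$|S_k(\tau)|\,(|\eta_t|+|\eta_t'|)\le C2^{-k}.$$

By (8.7), $\rho_t$ enters the interval $(2^{-k-1},2^{-k}]$ from above at a value not less than $\frac34\,2^{-k}$. It therefore spends at least $c|S_k(\tau)|$ periods in this interval. Thus, for some $k_1$ and all $K\ge k_1$,

$$\operatorname{Card}\{t:\rho_t>2^{-K-1}\}\ge c\sum_{k=k_1}^K|S_k(\tau)|.\tag{8.8}$$

**Conclusion.** Assume that $\angle(x_t,\bar x)=O(\exp(-t^\beta))$ for some $\beta>2/3$. Then $|u_t|$ obeys the same bound. By (8.5) and (8.6), $|\Delta u_t^*|=O(\exp(-t^\beta/2))$. Since $u_t^*\to0$, we get $\rho_t=O(\exp(-t^\beta/3))$. The left-hand side of (8.8) is then $O(K^{1/\beta})$, and so

$$\sum_{k=0}^KS_k(\tau)=\sum_{j=0}^K(K+1-j)\cos(2^j\tau)=o(K^{3/2}).\tag{8.9}$$

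We use the following property of lacunary series [25, Chapter V, Lemma 6.5]. For each set $E\subset[-1,1]$ of positive measure there is $j_0$ such that all finite real sums satisfy

$$\int_E\Big|\sum_{j\ge j_0}c_j\cos(2^j\tau)\Big|^2d\tau\ge\frac{|E|}4\sum_{j\ge j_0}c_j^2.$$

If (8.9) held on a set of positive measure, then by Egorov's theorem it would hold uniformly on some such set $E$. The terms with $j<j_0$ contribute $O(K)$, whereas $\sum_{j=j_0}^K(K+1-j)^2\sim K^3/3$. This contradicts the last inequality.

Hence (8.9) holds only on a null set of $\tau$. Since $\tau\mapsto\tau+f(\tau)$ is Lipschitz, the corresponding set of $d$ is null. Theorem 2.4 is proved. ∎
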